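\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\indic}[1]{\mathbf{1}_{#1}}

\title{Short proofs for the estimation of Hawkes processes with RKHSs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the guarantees of Bonnet and Sangnier for nonlinear Hawkes
processes whose interactions are estimated in a reproducing kernel Hilbert space
(RKHS). Their main result is a representer theorem for approximations of the
log-likelihood and of the least-squares contrast. We prove it, for the same
criteria and with no added assumption, by differentiating a function of one real
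variable. The argument uses neither Riesz representation nor orthogonal
projection, applies to every minimizer and identifies the coefficients.
We then derive their two approximation bounds from a single inequality on
variations, with smaller constants, under the kernel assumption that their proof
uses. This is not the assumption they state, under which we show that the
least-squares bound is false and give a valid replacement.
\end{abstract}

\section{Introduction}

Hawkes processes describe events whose rate of occurrence responds to earlier
events, such as earthquakes or neuronal spikes. The response is exciting in the
model of \citet{hawkes}, and may also be inhibiting in the nonlinear model of
\citet{bremaud}. To estimate responses that change sign,
\citet{bs} place them in a reproducing kernel Hilbert space (RKHS) and rectify
the intensity by the ReLU function. We refer to their paper as [BS].

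The main theorem of [BS], stated as their Propositions~2 and~3, reduces this
estimation to a finite-dimensional problem, once the likelihood or the
least-squares contrast has been suitably approximated. Its proof represents a
time integral as an inner product, rewrites each criterion accordingly, and
projects a minimizer onto a subspace.

Our aim is to dispense with these steps. We add $\varepsilon k(\cdot,y)$ to one
interaction function $h$, where $k$ is the reproducing kernel, and differentiate
in $\varepsilon$. The penalty contributes a positive multiple of $h(y)$, and the
other terms contribute the values at $y$ of the basis functions of [BS]. The
vanishing of this derivative is the theorem.

We also treat the accompanying results of [BS], and our Propositions~1 to~5 are
numbered like theirs. One of these, their Proposition~5, cannot be proved as
printed. Section~\ref{sec:kernels} gives a counterexample and the correction.

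\section{Related work}

Representer theorems go back to \citet{kimeldorf}. They are usually proved by
orthogonal projection \citep{scholkopf}, which works when the loss depends on
finitely many continuous linear functionals \citep{dinuzzo}. This is the route of
[BS]. Differentiating along $k(\cdot,y)$ is a classical alternative in kernel
ridge regression \citep{poggio}, from which we borrow it.

For point processes, the closest work is that of Hansen.
\citet[Theorem~3.3]{hansen10} proves a representer theorem for the likelihood
with an affine link in a Sobolev space, and notes after his Proposition~3.6 that,
for interior minimizers, it also follows by setting the gradient to zero.
\citet[Proposition~1]{hansen13} computes this gradient for any continuous kernel
and smooth link, and the coefficients of our Proposition~\ref{prop:mle} can be
read from his formula. Both papers must show that the time integral is
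represented by an element of the RKHS. More recently, \citet{kim} used functional
derivatives for the exact least-squares contrast of a linear process. Their
expansion is a different one, in kernels that solve Fredholm equations.

Regarding approximations, dropping the ReLU function from the integral is due to
\citet{lemonnier}. Discretization errors are studied for parametric models by
\citet{staerman} and for random features by \citet{mummalaneni}. Bounding the
error of a Riemann sum by a variation is classical \citep[Part~II]{polya}. It is
also known that a Lipschitz kernel need not have an RKHS of Lipschitz functions
\citep{fiedler}, which is the origin of the error in [BS].

Stationarity is thus not a new idea for the likelihood. There, our simplification
is to remove the functional-analytic step shared by the earlier proofs: we only
integrate real-valued functions, and never need the integral to be a continuous
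functional. For the least-squares criterion of [BS], which is not differentiable,
and for their approximation bounds, we know of no proofs other than theirs. Ours
are in Appendices~\ref{app:linear} to~\ref{app:kernels}, the main theorem being
entirely proved in Appendix~\ref{app:main}.

\section{Inference of Hawkes processes}

Let $\cH$ be an RKHS on $\R$ with kernel $k$ and norm $\|\cdot\|$, and let
$A,T,\eta>0$. For each type $j\in\{1,\dots,d\}$ we observe $N_T^{(j)}$ event times
$T_u^{(j)}$ in $[0,T)$, and $N_T=\sum_j N_T^{(j)}$. These data are fixed
throughout. The parameter is
$\theta=((\mu_j),(h_{j\ell}),(b_{j\ell}))\in\Theta^+=\R_+^d\times\cH^{d^2}\times\R^{d^2}$,
and the intensity before rectification is
\begin{equation}\label{eq:x}
  x_j(t)=\mu_j+\sum_{\ell=1}^d\sum_{i=1}^{N_T^{(\ell)}}
  \Big(h_{j\ell}\big(t-T_i^{(\ell)}\big)+b_{j\ell}\Big)\indic{0<t-T_i^{(\ell)}\le A}.
\end{equation}
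Equivalently,
$x_j(t)=\mu_j+\sum_\ell\langle h_{j\ell},\Phi_\ell(t)\rangle+\sum_\ell b_{j\ell}n_\ell(t)$,
with the finite sums
\[
  \Phi_\ell(t)=\sum_i k\big(\cdot,t-T_i^{(\ell)}\big)\indic{0<t-T_i^{(\ell)}\le A},
  \qquad
  n_\ell(t)=\sum_i\indic{0<t-T_i^{(\ell)}\le A}.
\]
Given a link function $\varphi$, the intensities are $\lambda^{(j)}=\varphi(x_j)$.
The negative log-likelihood and the least-squares contrast are
\[
  L(\theta)=\sum_j\Big[\int_0^T\lambda^{(j)}(t)\dd t-\sum_u\log\lambda^{(j)}(T_u^{(j)})\Big],
  \qquad
  J(\theta)=\sum_j\Big[\int_0^T\lambda^{(j)}(t)^2\dd t-2\sum_u\lambda^{(j)}(T_u^{(j)})\Big],
\]
with $\log 0=-\infty$, and the penalty is
$R(\theta)=\frac\eta2\sum_{j,\ell}\|h_{j\ell}\|^2$. As in [BS], it is understood
that the integrals defining a criterion exist and are finite, which is automatic
for a continuous kernel. For an integer $M\ge1$, we set $\Delta=T/M$ and
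$\tau_n=(n-1)\Delta$, $1\le n\le M$.

\subsection{Linear Hawkes processes}

We include for completeness the preliminary result of [BS], in which $\varphi$ is
the identity and non-negativity is imposed at finitely many lags $z_1,\dots,z_P$.

\begin{proposition}[Representation for the discretized linear model]\label{prop:linear}
Let $\theta$ minimize
$\sum_j[\Delta\sum_n x_j(\tau_n)^2-2\sum_u x_j(T_u^{(j)})]+R(\theta)$ over $\Theta^+$,
subject to $h_{j\ell}(z_n)+b_{j\ell}\ge0$ for all $j,\ell,n$. Then there are
$\beta_n^{(j\ell)}\ge0$ such that, with $\alpha_n^{(j)}=2\Delta x_j(\tau_n)$,
\[
  \eta h_{j\ell}=2\sum_u\Phi_\ell(T_u^{(j)})+\sum_{n=1}^P\beta_n^{(j\ell)}k(\cdot,z_n)
  -\sum_{n=1}^M\alpha_n^{(j)}\Phi_\ell(\tau_n).
\]
\end{proposition}

\subsection{Nonlinear Hawkes processes}

From now on, $\varphi(x)=x_+=\max(0,x)$. The basis functions of [BS] are
\[
  q_{uj\ell}=\Phi_\ell(T_u^{(j)})
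  \qquad\text{and}\qquad
  r_\ell:y\mapsto\int_0^T\Phi_\ell(t)(y)\dd t,
\]
and their approximation of $L$ is
\[
  L_0(\theta)=\sum_j\Big[\int_0^T x_j(t)\dd t-\sum_u\log\lambda^{(j)}(T_u^{(j)})\Big].
\]

\begin{proposition}[Representer theorem, likelihood case]\label{prop:mle}
Every minimizer of $L_0+R$ over $\Theta^+$ satisfies, for all $j,\ell$,
\[
  h_{j\ell}=\frac1\eta\Big(\sum_u\frac{q_{uj\ell}}{\lambda^{(j)}(T_u^{(j)})}-r_\ell\Big).
\]
\end{proposition}

For least squares, consider the functions of time
$U_j=\sum_\ell\|h_{j\ell}\|\,\|\Phi_\ell\|$, $v_j=\sum_\ell b_{j\ell}n_\ell$ and
$\bar v_j=\sum_\ell|b_{j\ell}|n_\ell$. Since $|x_j-\mu_j-v_j|\le U_j$ by the
Cauchy--Schwarz inequality, and $|v_j|\le\bar v_j$,
\[
  \varphi(x_j)^2\le x_j^2=2\mu_jx_j-\mu_j^2+(x_j-\mu_j)^2
  \le 2\mu_jx_j-\mu_j^2+U_j^2+2U_j\bar v_j+v_j^2 .
\]
Hence $J\le J^+$, where
\begin{equation}\label{eq:Jplus}
  J^+(\theta)=\sum_j\Big[\int_0^T\big(2\mu_jx_j-\mu_j^2+U_j^2+2U_j\bar v_j+v_j^2\big)\dd t
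  -2\sum_u\lambda^{(j)}(T_u^{(j)})\Big].
\end{equation}
This is the upper bound built in Appendix~C of [BS]. Their constants
$C_{\ell\ell'}$ and $D_{\ell\ell'}$ appear on expanding $\int U_j^2$ and
$\int U_j\bar v_j$, which we shall not need to do.

\begin{proposition}[Representer theorem, least-squares case]\label{prop:ls}
Every minimizer of $J^++R$ over $\Theta^+$ satisfies, for all $j,\ell$ and some
$c_{j\ell}\in[0,2/\eta]$,
\[
  h_{j\ell}=c_{j\ell}\Big(\sum_{u\in S_j}q_{uj\ell}-\mu_jr_\ell\Big),
  \qquad\text{where } S_j=\{u:x_j(T_u^{(j)})>0\}.
\]
\end{proposition}

The main theorem of [BS] asserts that if either problem has a minimizer, then it
has one in which each $h_{j\ell}$ is a linear combination of $r_\ell$ and the
$q_{uj\ell}$. Propositions~\ref{prop:mle} and~\ref{prop:ls} contain this
statement. For $L_0$, they also show that its $d(N_T+d)$ coefficients reduce to
$N_T$ positive numbers.

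\subsection{Approximation of contrasts}

For computation, [BS] use the softplus function
$\tilde\varphi(x)=\log(1+e^{\omega x})/\omega$, with $\omega>0$. Let
$L_{M,\omega}$ and $J_{M,\omega}$ be obtained from $L$ and $J$ by replacing
$\lambda^{(j)}$ with $\tilde\lambda^{(j)}=\tilde\varphi(x_j)$, and each integral
$\int_0^Tf$ with $\Delta\sum_nf(\tau_n)$. Given $B,C>0$, the criteria are now
minimized without penalty over
\[
  \Omega=\Big\{\theta\in\Theta^+:\ \|\mu\|_\infty\le B,\ \|b\|_\infty\le B,\
  \sum_{j,\ell}\|h_{j\ell}\|^2\le C^2\Big\}.
\]
Assume that $k(x,x)\le\kappa^2$ for all $x$, so that
$|h_{j\ell}+b_{j\ell}|\le G:=\kappa C+B$ on $\Omega$. The regularity of $k$ enters
only through the variation
\[
  V=\sup\Big\{\sum_{i=1}^{2M}|h(y_i)-h(y_{i-1})|:\ \|h\|\le C,\
  0\le y_0\le\dots\le y_{2M}\le\min(A,T)\Big\}.
\]

\begin{proposition}[Approximation error, likelihood case]\label{prop:appL}
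Let $\hat\theta$ and $\bar\theta$ minimize $L_{M,\omega}$ and $L$ over $\Omega$,
respectively. Assume $L(\hat\theta)<\infty$, and let $\delta>0$ be any lower bound
on the intensities $\lambda^{(j)}(T_u^{(j)})$ at $\hat\theta$. Then
\[
  0\le L(\hat\theta)-L(\bar\theta)\le\frac TM\,dN_T(V+2G)
  +\frac{\log2}{\omega}\Big(dT+\frac{N_T}\delta\Big).
\]
\end{proposition}

\begin{proposition}[Approximation error, least-squares case]\label{prop:appJ}
Let $\hat\theta$ and $\bar\theta$ minimize $J_{M,\omega}$ and $J$ over $\Omega$,
respectively. Assume $\omega\ge1$, and let $H=2(B+GN_T+\log2)$. Then
\[
  0\le J(\hat\theta)-J(\bar\theta)\le\frac{HT}M\,dN_T(V+2G)
  +\frac{\log2}{\omega}(HdT+2N_T).
\]
\end{proposition}

The bounds stated in [BS] involve a Lipschitz constant $L_k$ and read
\begin{align}
  L(\hat\theta)-L(\bar\theta)&\le\frac TM\,dN_T(L_kCT+4G)
  +\frac{2\log2}{\omega}\Big(dT+\frac{N_T}\delta\Big),\label{eq:bsL}\\
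  J(\hat\theta)-J(\bar\theta)&\le\frac{HT}M\,dN_T(L_kCT+4G)
  +\frac{4\log2}{\omega}(HdT+N_T).\label{eq:bsJ}
\end{align}
Both follow from ours as soon as $V\le L_kCT+2G$. The next section examines this
condition.

\section{Study of the kernel assumption}\label{sec:kernels}

\subsection{Two Lipschitz conditions}

A kernel may be called $L_k$-Lipschitz in two senses: for all $x,y,y'$,
\begin{align}
  |k(x,y)-k(x,y')|&\le L_k|y-y'|,\tag{K1}\\
  \|k(\cdot,y)-k(\cdot,y')\|&\le L_k|y-y'|.\tag{K2}
\end{align}
The statements of [BS] assume (K1), but the proof of their Lemma~7 uses (K2).

\begin{proposition}[Bounds on the variation]\label{prop:V}
Under {\rm(K2)}, $V\le L_kCT$. Under {\rm(K1)}, $V\le2C\sqrt{L_kMT}$. For the
Gaussian kernel $e^{-\gamma(x-y)^2}$, $V\le\sqrt\gamma\,CT+C$.
\end{proposition}

Thus \eqref{eq:bsL} and \eqref{eq:bsJ} hold under (K2). They also hold for the
Gaussian kernel with the constants $\kappa=1$ and $L_k=\sqrt\gamma$ given in [BS].
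Under (K1) alone, we obtain a discretization error of order $M^{-1/2}$ in place
of $M^{-1}$.

\subsection{A counterexample}

Condition (K1) allows oscillations that the grid does not see.

\begin{proposition}[Lower bounds on the error]\label{prop:counter}
Let $d=1$, $T=2$, $A=1$, $B=1/4$, $\omega\ge3$ and $M=2m$ for an integer $m\ge2$.
Suppose there is one event, at an irrational time $s\in(0,1)$. The kernel
$k(x,y)=\kappa^2\cos(2\pi mx)\cos(2\pi my)$ satisfies {\rm(K1)} with
$L_k=2\pi m\kappa^2$. The minimizers in Propositions~\ref{prop:appL}
and~\ref{prop:appJ} exist and satisfy, respectively,
\[
  L(\hat\theta)-L(\bar\theta)\ge\kappa C/\pi,
  \qquad
  J(\hat\theta)-J(\bar\theta)\ge(\kappa C)^2/4 .
\]
In the likelihood case, $\lambda^{(1)}(s)=1/4$ at both $\hat\theta$ and $\bar\theta$.
\end{proposition}

Take $\kappa=1/m$ and $C=m$. Then $\kappa C$, $L_kC$, $G$ and $H$ do not depend on
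$m$, so the right-hand side of \eqref{eq:bsJ} tends to $0$ as $m,\omega\to\infty$,
while its left-hand side is at least $1/4$. Proposition~5 of [BS] is therefore
false as printed.

The same choice refutes \eqref{eq:bsL} with $\delta=1/8$, a value that the proof
in [BS] allows. Their Proposition~4 remains literally true, because it only asks
for some $\delta>0$: if $N_T\ge1$, any small enough $\delta$ will do since the
left-hand side is finite, and if $N_T=0$, Proposition~\ref{prop:appL} applies.

Finally, take $\kappa=m^{-1/2}$ and $C=1$. The kernel is then bounded by $1$, it
satisfies (K1) with $L_k=2\pi$, and the likelihood error is at least
$m^{-1/2}/\pi$. For the likelihood, the order $M^{-1/2}$ thus cannot be improved
uniformly over such kernels.

\section{Discussion}

In this paper, we obtained the representer theorem of [BS] from a derivative in
one real variable, and their approximation bounds from one lemma on variations.
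That lemma treats the events one at a time, and so replaces their separate
analyses of the smooth pieces and of the jumps of the intensity.

On the one hand, the limits of the original results remain. The existence of
minimizers is assumed, and the representation concerns $L_0$ and $J^+$, not $L$
and $J$. On the other hand, the coefficients in Proposition~\ref{prop:mle} do not
depend on $\ell$. It would be interesting to know whether sharing them in the
same way when minimizing $L_{M,\omega}$ preserves the accuracy of the estimator.

\appendix

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

Fix $j,\ell$ and let
$D=\eta h_{j\ell}+\sum_n\alpha_n^{(j)}\Phi_\ell(\tau_n)-2\sum_u\Phi_\ell(T_u^{(j)})$.
If $f\in\cH$ is non-negative at $z_1,\dots,z_P$, then $h_{j\ell}+\varepsilon f$ is
feasible for $\varepsilon\ge0$. The derivative of the objective at
$\varepsilon=0$, which is $\langle D,f\rangle$, is therefore non-negative.
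Farkas' lemma states that, in a Euclidean space, if $\langle D,f\rangle\ge0$
whenever $\langle a_n,f\rangle\ge0$ for $n=1,\dots,P$, then $D$ is a non-negative
combination of the $a_n$. Apply it to $a_n=k(\cdot,z_n)$, in the span of these
vectors and $D$. \qed

\section{Proofs of Propositions~\ref{prop:mle} and~\ref{prop:ls}}\label{app:main}

Take a minimizer, fix $j,\ell$ and $y\in\R$, and replace $h=h_{j\ell}$ by
$h_\varepsilon=h+\varepsilon k(\cdot,y)$, with $\varepsilon\in\R$. The parameter
stays in $\Theta^+$. By \eqref{eq:x} and the reproducing property,
\[
  \int_0^Tx_j \ \text{ gains }\ \varepsilon r_\ell(y),\qquad
  x_j(T_u^{(j)})\ \text{ gains }\ \varepsilon q_{uj\ell}(y),\qquad
  \|h\|^2\ \text{ gains }\ 2\varepsilon h(y)+\varepsilon^2k(y,y).
\]

\paragraph{Likelihood.}
The objective is finite when all intensities equal $1$, so at the minimizer every
$x_j(T_u^{(j)})$ is positive. The objective is then differentiable at
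$\varepsilon=0$, and its derivative vanishes:
\[
  r_\ell(y)-\sum_u\frac{q_{uj\ell}(y)}{\lambda^{(j)}(T_u^{(j)})}+\eta h(y)=0 .
\]
As $y$ is arbitrary, this is Proposition~\ref{prop:mle}. \qed

\paragraph{Least squares.}
If $h=0$, take $c_{j\ell}=0$. Otherwise, by \eqref{eq:Jplus}, the perturbed
objective is, up to a constant,
\[
  2\mu_j\int_0^Tx_j-2\sum_u\big(x_j(T_u^{(j)})\big)_+
  +a\|h_\varepsilon\|^2+a'\|h_\varepsilon\|,
\]
where $a\ge\eta/2$ and $a'\ge0$ depend on neither $\varepsilon$ nor $y$. Replace
the sum by $\sum_{u\in S_j}x_j(T_u^{(j)})$, with $S_j$ held fixed. This can only
increase the objective and does not change it at $\varepsilon=0$, which thus
remains a minimizer. The new function is differentiable there, so
\[
  2\mu_jr_\ell(y)-2\sum_{u\in S_j}q_{uj\ell}(y)+\Big(2a+\frac{a'}{\|h\|}\Big)h(y)=0 .
\]
This is Proposition~\ref{prop:ls}, with $c_{j\ell}=2/(2a+a'/\|h\|)$. \qed

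\section{Proofs of Propositions~\ref{prop:appL} and~\ref{prop:appJ}}\label{app:approx}

\begin{lemma}\label{lem:riemann}
Let $\theta\in\Omega$, and let $f$ be non-decreasing and $K$-Lipschitz on the range
of $x_j$. Then
\[
  \Big|\int_0^Tf(x_j(t))\dd t-\Delta\sum_nf(x_j(\tau_n))\Big|\le K\Delta N_T(V/2+G).
\]
\end{lemma}

\begin{proof}
Write \eqref{eq:x} as $x_j=\mu_j+\sum_ew_e$, with one term for each event $e$. Fix
$s\in[0,\Delta]$ and consider the list
\[
  0,\ w_e(\tau_1),\ w_e(\tau_1+s),\ \dots,\ w_e(\tau_M),\ w_e(\tau_M+s),\ 0 .
\]
The times whose lag from $e$ lies in $(0,A]$ form one block, outside which the
list vanishes. The absolute increments total at most $V$ inside the block, and at
most $G$ at each end. Since the list starts and ends at $0$, its rises and its
falls have the same total, which is thus at most $V/2+G$. As
$f(x)-f(x')\le K(x-x')_+$, we get, for either sign,
\[
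  \pm\sum_n\big[f(x_j(\tau_n+s))-f(x_j(\tau_n))\big]
  \le K\sum_e\sum_n\big(\pm[w_e(\tau_n+s)-w_e(\tau_n)]\big)_+
  \le KN_T(V/2+G).
\]
Integrate over $s\in[0,\Delta]$.
\end{proof}

We prove both propositions at once. Let $(F,p,\psi,K,K')$ be
$(L,1,\log,1,1/\delta)$ or $(J,2,z\mapsto2z,H,2)$, and let $\rho=\log2/\omega$. We
have $\tilde\varphi(x)-\varphi(x)=\log(1+e^{-\omega|x|})/\omega\in[0,\rho]$. In the
least-squares case, this gives $0\le\lambda^{(j)}\le\tilde\lambda^{(j)}\le H/2$. In
both cases, $z\mapsto z^p$ is therefore $K$-Lipschitz on the values of these
intensities. Write $F_{M,\omega}-F=E_1+E_2-E_3$, where
\begin{align*}
  E_1&=\sum_j\Big[\Delta\sum_n\lambda^{(j)}(\tau_n)^p-\int_0^T\lambda^{(j)}(t)^p\dd t\Big],\\
  E_2&=\Delta\sum_{j,n}\big[\tilde\lambda^{(j)}(\tau_n)^p-\lambda^{(j)}(\tau_n)^p\big],
  \qquad
  E_3=\sum_{j,u}\big[\psi(\tilde\lambda^{(j)}(T_u^{(j)}))-\psi(\lambda^{(j)}(T_u^{(j)}))\big].
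\end{align*}
These terms are finite at $\hat\theta$ and $\bar\theta$, because
$F(\bar\theta)\le F(\hat\theta)<\infty$. Lemma~\ref{lem:riemann} with
$f=\varphi^p$ gives $|E_1|\le K\Delta dN_T(V/2+G)$. Moreover,
$0\le E_2\le KdT\rho$, $E_3\ge0$ and $E_3(\hat\theta)\le K'N_T\rho$. From
$F_{M,\omega}(\hat\theta)\le F_{M,\omega}(\bar\theta)$, we conclude that
\[
  0\le F(\hat\theta)-F(\bar\theta)
  \le E_1(\bar\theta)-E_1(\hat\theta)+E_2(\bar\theta)+E_3(\hat\theta)
  \le K\Delta dN_T(V+2G)+\rho\,(KdT+K'N_T),
\]
which is the stated bound in each case. \qed

\section{Proofs of Propositions~\ref{prop:V} and~\ref{prop:counter}}\label{app:kernels}

\subsubsection*{Proof of Proposition~\ref{prop:V}}

If $\|h\|\le C$, then $|h(y)-h(y')|\le C\|k(\cdot,y)-k(\cdot,y')\|$. Under (K2),
summing gives $V\le L_kCT$. Under (K1),
\[
  \|k(\cdot,y)-k(\cdot,y')\|^2=[k(y,y)-k(y,y')]+[k(y',y')-k(y',y)]\le2L_k|y-y'|,
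\]
and $\sum_{i=1}^{2M}\sqrt{y_i-y_{i-1}}\le\sqrt{2MT}$ gives the second bound.

For the Gaussian kernel, we use the Fourier description of the norm
\citep[Theorem~10.12]{wendland}. Every $h\in\cH$ lies in $L^2(\R)$ and, with the
convention $\hat h(\xi)=\int h(x)e^{-i\xi x}\dd x$,
\[
  \|h\|^2=\frac1{2\pi}\int_\R\frac{|\hat h(\xi)|^2}{\sigma(\xi)}\dd\xi,
  \qquad \sigma(\xi)=\sqrt{\pi/\gamma}\,e^{-\xi^2/(4\gamma)} .
\]
Since $\xi^2\sigma(\xi)\le4\sqrt{\pi\gamma}/e\le4\sqrt\gamma$, Plancherel's identity
gives $\int_\R|h'|^2\le4\sqrt\gamma\,C^2$. Hence
$\int_0^T|h'|\le2C(\sqrt\gamma\,T)^{1/2}\le\sqrt\gamma\,CT+C$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:counter}}

Condition (K1) follows by differentiating $k$. The elements of $\cH$ are the
functions $a\cos(2\pi m\,\cdot)$, of norm $|a|/\kappa$. So $\Omega$ is the compact
set of triples $(\mu,a,b)$ with $0\le\mu\le1/4$, $|a|\le\kappa C$ and $|b|\le1/4$.
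The four criteria are lower semicontinuous and attain their minima on it.

We have $x_1(s)=\mu$. The nodes $\tau_n$ are multiples of $1/m$, so $x_1(\tau_n)$
equals $\mu+b+a\cos(2\pi ms)$ at the $m$ nodes in $(s,s+1]$, and $\mu$ at the
others. Both discretized criteria increase strictly with $b+a\cos(2\pi ms)$, and
this cosine is nonzero. At $\hat\theta$ we thus have $b=-1/4$, $|a|=\kappa C$ and
$x_1(\tau_n)\le\mu$ for all $n$. As $\tilde\varphi$ and $\tilde\varphi'$ are
positive and increasing, it follows that
\[
  \partial_\mu L_{M,\omega}\le\tilde\varphi'(\mu)\big(2-1/\tilde\varphi(\mu)\big),
  \qquad
  \partial_\mu J_{M,\omega}\le2\tilde\varphi'(\mu)\big(2\tilde\varphi(\mu)-1\big).
\]
Both bounds are negative, because $\tilde\varphi(\mu)\le1/4+(\log2)/3<1/2$. Hence
$\mu=1/4$ at $\hat\theta$.

On $(s,s+1]$, the intensity at $\hat\theta$ is therefore
$(a\cos(2\pi m(t-s)))_+$. Its integral is $\kappa C/\pi$, and the integral of its
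square is $(\kappa C)^2/4$. Setting $a=0$ lowers $L$ and $J$ by these respective
amounts, which proves the two inequalities. Lastly, $L\ge\mu-\log\mu$ on $\Omega$,
with equality at $(1/4,0,-1/4)$. As $\mu-\log\mu$ is strictly decreasing on
$(0,1/4]$, every minimizer of $L$ also has $\mu=1/4$. \qed

\end{document}
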